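# Irrevocable sampling needs a logarithmic number of extra samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

M. Szegedy [Sz] proved that one extra sample lets priority sampling, whose estimates are unbiased and uncorrelated, match the variance of threshold sampling under a hard bound on the sample size. We determine what becomes of this extra sample when a single sample, never revised, must give the same guarantees on every prefix of the input. For $n$ equal weights sampled at a fixed rate $0<p<1$, the least possible number of extra samples is

$$\left(\frac{p(1-p)}{2H(p)}+o(1)\right)\ln n,$$

where $H$ is the binary entropy in natural units. For arbitrary weights and expected sample size $k$ we give an on-line procedure with $(\frac14+o(1))\log_2 k$ extra samples, while some weights require $(\frac18-o(1))\log_2k$. Our estimates are pairwise independent. In particular, the lowest barrier under which a symmetric $\pm1$ walk with $n$ pairwise independent steps can stay with certainty is $(\frac14+o(1))\log_2 n$.

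## 1 Notations

Positive weights $w_1,w_2,\ldots$ are listed in the order of their arrival. For a fixed threshold $\tau>0$ we put

$$p_i=\min\{1,w_i/\tau\},\qquad \mu_j=p_1+\cdots+p_j .$$

A *sampling procedure* produces real random variables $\hat w_i$ of finite variance with $E(\hat w_i)=w_i$. Item $i$ is in the sample if $\hat w_i\ne0$. We write $X_i$ for the indicator of this event, and $N_j=X_1+\cdots+X_j$.

For $0<p<1$ let

$$q=1-p,\qquad s=pq,\qquad H=H(p)=-p\ln p-q\ln q,\qquad c(p)=\frac{s}{2H}.$$

Since $H\ge 2pq$, we have $c(p)\le 1/4$. Also $c(1/2)\ln n=\frac18\log_2n$. Constants in $O(\cdot)$ may always depend on $p$.

## 2 Threshold sampling and priority sampling

Threshold sampling [DLT1] sets $\tilde w_i=w_i/p_i$ with probability $p_i$, and $\tilde w_i=0$ otherwise, independently for each $i$. No procedure with the same expected sample size has a smaller sum of variances. It decides on each item at once and for good, but it controls the sample size only in expectation.

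The priority sampling of N. Duffield, C. Lund and M. Thorup [DLT2] returns exactly $k$ items, and for $k\ge2$ its estimates are pairwise uncorrelated. (They are called independent in [Sz], but only the vanishing of the covariances is used there.) Szegedy [Sz] showed that the variance of their sum is at most that of threshold sampling with expected sample size $k-1$. See [DFMSZ] for a short proof of his weaker bound $(\sum w_i)^2/(k-1)$.

Thus, for any one $j$, the variance of threshold sampling on the first $j$ items can be matched by uncorrelated estimates that never use more than $\lceil\mu_j\rceil+1$ samples. When $j$ changes, however, priority sampling changes both its sample and its estimates.

## 3 The irrevocable sampling

Suppose that each $\hat w_i$ is final, as when sampled records are exported immediately. We ask how much of Szegedy's theorem can then hold for all $j$ together.

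**Definition 1.** *A procedure* matches *threshold sampling on $n$ items if at least one of the following conditions holds.*

1. *The $\hat w_i$ are pairwise uncorrelated, and $Var(\sum_{i\le j}\hat w_i)\le Var(\sum_{i\le j}\tilde w_i)$ for every $j\le n$.*
2. *$Var(\sum_{i\le n} a_i\hat w_i)\le Var(\sum_{i\le n} a_i\tilde w_i)$ for all real $a_1,\ldots,a_n$.*

*It has* surplus *$\Delta\geq 0$ if, with probability one, $N_j\le\mu_j+\Delta$ for all $j\le n$.*

Condition 1 is the guarantee of [Sz], imposed on every prefix. Condition 2 concerns accuracy only and allows correlations. If the $X_i$ are pairwise independent with $E(X_i)=p_i$, then $\hat w_i=X_iw_i/p_i$ satisfies both.

Our lower bound applies even to procedures that know the whole input in advance. They may choose any inclusion probabilities and any real values for the estimates.

**Theorem 1.** *Fix $0<p<1$, and let $w_1=\cdots=w_n=1$ and $\tau=1/p$. If a procedure matches threshold sampling and has surplus $\Delta$, then*

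$$\Delta\ge c(p)\,(\ln n-2\ln\ln n)-O(1).$$

The constant $c(p)$ is the best possible:

**Theorem 2.** *For every $0<p<1$ and $\varepsilon>0$ there are a constant $C$ and an infinite sequence of pairwise independent zero-one variables $X_i$ with $E(X_i)=p$ such that, with probability one,*

$$N_j\le pj+(c(p)+\varepsilon)\ln j+C\qquad\text{for all } j\ge1 .$$

**Theorem 3.** *For every $\varepsilon>0$ there are a constant $C$ and an on-line procedure, which fixes $X_i$ upon reading $p_i$, with the following property. For every fixed sequence $p_1,p_2,\ldots$ in $[0,1]$ the $X_i$ are pairwise independent, $E(X_i)=p_i$, and with probability one*

$$N_j\le\mu_j+\left(\tfrac14+\varepsilon\right)\log_2(1+\mu_j)+C\qquad\text{for all } j\ge1.$$

**Consequence 1.** *For $n$ equal weights and a fixed rate $0<p<1$, the least surplus of a matching procedure is $(c(p)+o(1))\ln n$. In the worst case over all inputs with $\mu_n\le k$, it lies between $(\frac18-o(1))\log_2k$ and $(\frac14+o(1))\log_2k$.*

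We leave this last factor of two open. The case $p=1/2$ of Theorems 1 and 2 also gives the statement on walks in the abstract.

The closest earlier result that we know comes from Fourier analysis. A. M. Olevskii [O] proved that a uniformly bounded orthonormal system satisfies $\max_{j\le n}\|f_1+\cdots+f_j\|_1=\Omega(\log n)$, and S. V. Bochkarev [B] proved the same for the average over $j$. A variable of mean zero that is at most $\Delta$ has $L^1$ norm at most $2\Delta$. Hence, for pairwise independent $X_i$ of mean $p$, the order of magnitude in Theorem 1 follows from their work. What we add is the exact constant, the extension to unbounded and correlated estimates, and the constructions.

I. Benjamini, G. Kozma and D. Romik [BKR] found a pairwise independent walk that is almost surely bounded, but by a random bound. S. Narayanan [N] showed how large the maximum of such a walk can be. For a single constraint on the sample size, see [RN] on tail bounds under pairwise independence and [BPRST] on approximate independence. Finally, sequential pivotal sampling [DT, Sr] has surplus 1 and nonpositive covariances. So Theorem 1 would be false if Condition 2 were restricted to nonnegative $a_i$.

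## 4 The energy of a path

For a piecewise linear continuous function $d$ on the real line with bounded support, define

$$\mathcal E(d)=\int_0^\infty\!\!\int_{-\infty}^{\infty}\frac{(d(x+r)-d(x))^2}{r^2}\,dx\,dr .$$

A *tent* is a function

$$T_{a,b}(x)=\max\{0,\ \min\{p(x-a),\ q(b-x)\}\}.$$

It is identically zero when $a\ge b$.

**Lemma 1.** *Every tent $T$ satisfies $\mathcal E(T)=2H\int T$.*

**Proof:** Both sides scale as $(b-a)^2$, so let $T=T_{0,1}$. Then $T'=p$ on $(0,q)$, $T'=-q$ on $(q,1)$, and $\int T=s/2$. We have

$$\int (T(x+r)-T(x))^2dx=\iint T'(u)T'(v)\,(r-|u-v|)_+\,du\,dv .$$

For $0<t\le R$ we have $\int_0^R(r-t)_+r^{-2}dr=\ln R-\ln t-1+t/R$. The terms $\ln R-1$ contribute nothing, because $\int T'=0$. Letting $R\to\infty$ gives

$$\mathcal E(T)=-\iint T'(u)T'(v)\ln|u-v|\,du\,dv.$$

The integral of $\ln|u-v|$ over $[0,t]^2$ is $g(t)=t^2(\ln t-3/2)$. Therefore

$$\begin{aligned}\mathcal E(T)&=-p^2g(q)-q^2g(p)+pq\,\big(g(1)-g(q)-g(p)\big)\\&=pq\,g(1)-p\,g(q)-q\,g(p)=sH.\qquad\square\end{aligned}$$

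**Lemma 2.** *If $d$ is the maximum of finitely many tents, then $\mathcal E(d)\le 2H\int d$.*

**Proof:** Let $J(d)=\mathcal E(d)-2H\int d$, and write $\vee,\wedge$ for maximum and minimum. Any real numbers satisfy

$$(a\vee b-a'\vee b')^2+(a\wedge b-a'\wedge b')^2\le(a-a')^2+(b-b')^2 .$$

This is the standard submodularity of Dirichlet forms. Since $f\vee g+f\wedge g=f+g$, it gives

$$J(f\vee g)+J(f\wedge g)\le J(f)+J(g).\tag{1}$$

We use induction on the number $m$ of tents $T_{a_i,b_i}$. The case $m=1$ is Lemma 1. After discarding tents that lie below others, we may assume $a_1<\cdots<a_m$ and $b_1<\cdots<b_m$. Let $f$ be the maximum of the first $m-1$ tents, and let $g$ be the last. Then

$$f\wedge g=\max_{i<m}T_{a_m,b_i}=T_{a_m,b_{m-1}}$$

is again a tent. So $J(g)=J(f\wedge g)=0$, and (1) yields $J(d)\le J(f)\le0$. $\square$

## 5 Proof of Theorem 1

The unused budget

$$D_j=pj+\Delta-N_j\qquad(0\le j\le n)$$

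is a nonnegative path with steps $y_i=p-X_i\in\{p,-q\}$. We show that its expected area is at most $n\Delta$, while its expected energy is at least about $sn\ln n$. We may assume that $n$ is large and $\Delta\le\ln n$. Put $R=n/\ln^2n$.

Let $V_i=p\hat w_i$, $v_i=Var(V_i)$ and $e_i=V_i-X_i$.

**Lemma 3.** *For all $i,j\le n$ we have $E(D_j)\le\Delta$ and $s-v_i\le\sqrt{E(e_i^2)}$. Moreover,*

$$\sum_{i\le n}E(e_i^2)\le\Delta,\qquad\sum_{i\le n}(s-v_i)\le\Delta .$$

**Proof:** From $V_iX_i=V_i$ and $E(V_i)=p$ we get

$$E(e_i^2)+(s-v_i)=E(X_i)-p=-E(e_i).$$

This proves the bound on $s-v_i$. Summing over $i\le j$ gives

$$\sum_{i\le j}E(e_i^2)+\sum_{i\le j}(s-v_i)+E(D_j)=\Delta .$$

Since $Var(p\tilde w_i)=s$, either condition of Definition 1 makes the second sum nonnegative. So all three terms lie in $[0,\Delta]$. $\square$

Let $a_i=a_i(x,r)$ be the length of $[i-1,i]\cap[x,x+r]$. Define a positive semidefinite form on $\mathbb R^n$ by

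$$Q(z)=z^TAz=\int_1^R\!\!\int_0^{n-r}\Big(\sum_i a_iz_i\Big)^2\,\frac{dx\,dr}{r^2}.$$

In this integral $\sum_i a_i=r$, and at most two $a_i$ are fractional, so $\sum_i a_i^2\ge r-1$. Also $a_i\le1$, $\int a_i\,dx\le r$, and $(\sum a_iz_i)^2\le r\sum a_iz_i^2$. Hence

$$\operatorname{tr}A\ge(n-R)(\ln R-1),\qquad A_{ii}\le\ln R,\qquad Q(z)\le R\|z\|_2^2.\tag{2}$$

**Lemma 4.** *$E(Q(y))\ge sn\ln R-O(n)$.*

**Proof:** Write $y=z+e$, where $z_i=p-V_i$. Let $\Sigma$ be the covariance matrix of the $V_i$. Then

$$E(Q(z))=s\operatorname{tr}A-\operatorname{tr}\big(A(sI-\Sigma)\big).$$

Under Condition 1 the matrix $\Sigma$ is diagonal, so by Lemma 3 and (2) the last trace is at most $\sqrt{n\Delta}\,\ln R$. Under Condition 2 the matrix $sI-\Sigma$ is positive semidefinite with trace at most $\Delta$, so the last trace is at most $R\Delta$. In both cases $E(Q(z))\ge sn\ln R-O(n)$.

Further, $E(Q(e))\le R\Delta\le n/\ln n$. By the triangle inequality,

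$$\sqrt{E(Q(y))}\ \ge\ \sqrt{sn\ln R-O(n)}-\sqrt{n/\ln n}.$$

Squaring proves the lemma. $\square$

**Lemma 5.** *$E(Q(y))\le 2Hn\Delta+O(n)$.*

**Proof:** Interpolate $D$ linearly on $[0,n]$. Let $d$ be the maximum of the tents with apexes $(j,D_j)$, $0\le j\le n$. On $[0,n]$ each of these tents lies below $D$. On each unit interval $D$ coincides with the tent at its higher endpoint. So $d=D$ on $[0,n]$.

To the left of $0$ the function $d$ equals the tent at $(0,\Delta)$, and to the right of $n$ it equals the tent at $(n,D_n)$. As $\sum a_iy_i=D(x+r)-D(x)$, Lemma 2 gives

$$Q(y)\le\mathcal E(d)\le2H\left(\int_0^nD+\frac{\Delta^2}{2p}+\frac{D_n^2}{2q}\right).$$

By (2) we also have $Q(y)\le Rn$. We may therefore replace the term $HD_n^2/q$ in this bound on $Q(y)$ by

$$\min\{HD_n^2/q,\ Rn\}\le D_n\sqrt{HRn/q}.$$

Now take expectations, and use $E(D_j)\le\Delta\le\ln n$ and $\sqrt{Rn}=n/\ln n$. $\square$

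Lemmas 4 and 5 give $\Delta\ge c(p)\ln R-O(1)$, which is Theorem 1.

## 6 A decomposition of the Brownian bridge

Lemma 2 is tight for tents. We shall accordingly produce almost all the variance of $N_j$ by rare tent-shaped shortfalls. In this section we decompose the required covariance into such shapes, keeping their mean small at every point.

Let $B\ge2$ be an integer. A *profile* is a nonnegative vector $d=(d(1),\ldots,d(B-1))$ such that, with $d(0)=d(B)=0$,

$$-q\le d(j)-d(j-1)\le p\qquad(1\le j\le B).$$

Let $G$ be the matrix $G(i,j)=\min\{i,j\}-ij/B$, where $0<i,j<B$.

**Lemma 6.** *Let $\eta>0$, and let $B$ be sufficiently large in terms of $p$ and $\eta$. There are $\beta_0>0$ and $M<\infty$ with the following property. For every $0\le\beta\le\beta_0$ some measure $\nu$ on profiles, of total mass at most $M$, satisfies*

$$\int dd^T\,d\nu=G-\beta I,\qquad\int d(j)\,d\nu\le(1+\eta)\frac{\ln B}{2H}\quad(0<j<B).$$

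**Proof:** Call $\int d(j)\,d\nu$ the *cost* at $j$. For real $0\le a<b\le B$ let

$$G_{a,b}(x,y)=\frac{(x\wedge y-a)(b-x\vee y)}{b-a}$$

on $[a,b]^2$, and let it be zero elsewhere. This is the covariance of the Brownian bridge on $[a,b]$, and $G_{0,B}$ restricts to $G$.

For $a<z<b$ let $\Lambda$ be the hat function that equals 1 at $z$, vanishes outside $(a,b)$, and is linear on $[a,z]$ and $[z,b]$. As in Lévy's construction of Brownian motion,

$$G_{a,b}(x,y)=G_{a,z}(x,y)+G_{z,b}(x,y)+v\Lambda(x)\Lambda(y),\qquad v=\frac{(z-a)(b-z)}{b-a}.\tag{3}$$

With $g=\min\{p(z-a),q(b-z)\}$, the restriction of $g\Lambda$ to the integers is a profile. To *split* $[a,b]$ at $z$ means to replace it by its two parts and to give this profile mass $v/g^2$. That accounts for the last term of (3), at cost

$$(v/g)\Lambda(j)\le\Lambda(j)/s.$$

The split is *perfect* if $z=a+q(b-a)$. Then $v=g$, and the cost is $\Lambda(j)$. We split $[0,B]$ in two stages. The first is random, and serves to spread the cost of the second evenly.

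*First stage.* Let $0<\delta\le1$, let $U$ be uniform in $[0,1)$, and put

$$x(t)=\frac{B}{1+e^{-\delta t}},\qquad x_l=x(l+U)\quad(l\in\mathbb Z).$$

Split $[0,B]$ at $x_0$. For $l=0,-1,\ldots$, as long as $x_l>1/2$, split $[0,x_l]$ at $x_{l-1}$. For $l=0,1,\ldots$, as long as $B-x_l>1/2$, split $[x_l,B]$ at $x_{l+1}$. We obtain two end pieces of length at most $1/2$, and *blocks* $[x_l,x_{l+1}]$ that cover all integers $0<j<B$.

The split of $[0,x_l]$ costs nothing at $j\ge x_l$, and at most $j/(sx_{l-1})$ otherwise. Since $(\ln x)'=\delta(1-x/B)$, we have $e^{\delta/4}\le x_l/x_{l-1}\le e^\delta$ for $l\le0$. So these costs are bounded by a geometric series with sum $O(1/\delta)$. The same argument applies on the right. Hence the first stage costs $O(1/\delta)$ at every $j$.

*Second stage.* In every block make perfect splits until each piece has at most $1/B$ times the length of the block. At a point with relative position $u\in[0,1]$ in its block, this costs $\kappa(u)$, where the function $\kappa$ is the same for all blocks.

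A perfect split of a piece of relative length $\lambda$ adds $\lambda/2$ to $\int_0^1\kappa$. It also adds $\lambda H$ to the entropy $-\sum\lambda_i\ln\lambda_i$ of the partition of the block. The final pieces have relative length at least $s/B$, so the final entropy is at most $\ln(B/s)$. Thus

$$\int_0^1\kappa\le\frac{\ln(B/s)}{2H}.\tag{4}$$

Fix an integer $j=x(t)$ with $0<j<B$. Its block is $[x(t-\varphi),x(t-\varphi+1)]$, where $\varphi$ is uniform in $[0,1)$. Its relative position is

$$u=\frac{x(t)-x(t-\varphi)}{x(t-\varphi+1)-x(t-\varphi)}.$$

Because $|(\ln x')'|\le\delta$, we have

$$\frac{du}{d\varphi}=\frac{(1-u)\,x'(t-\varphi)+u\,x'(t-\varphi+1)}{x(t-\varphi+1)-x(t-\varphi)}\ge e^{-\delta}.$$

So $u$ has a density bounded by $e^\delta$. By (4), the expected cost of the second stage at $j$ is at most $e^\delta\ln(B/s)/(2H)$.

*The remainder.* Average the measure constructed so far over $U$. The result is finite, since the number of splits is bounded above and the lengths of the pieces are bounded below, uniformly in $U$.

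By (3), the part of $G$ still missing is the average of $\sum G_{a,b}$, summed over the final pieces and restricted to the integers. These pieces are shorter than 1. So the missing part is a diagonal matrix with entries $h_j\le1/4$. Each $h_j$ is positive, because $u$ has a density and hence $j$ is almost surely interior to its piece.

Let $\beta_0=\min_j h_j$. For each $j$, give mass $(h_j-\beta)/s^2$ to the profile that equals $s$ at $j$ and zero elsewhere. Now $\int dd^Td\nu=G-\beta I$, the total mass is bounded independently of $\beta$, and every cost is at most

$$e^\delta\,\frac{\ln B}{2H}+O(1/\delta).$$

Choose $\delta$ with $e^\delta<1+\eta$, and then take $B$ large. $\square$

## 7 Proof of Theorem 2

Fix $0<\eta<1/2$, then $B$ as in Lemma 6, and then a sufficiently large integer $L$. Until the end of the proof of Lemma 7, constants in $O(\cdot)$ may depend on $p,\eta,B$, but not on $L$ or $n$. Put

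$$K=\left(\frac{1+\eta}{1-\eta}\right)^2c(p)\ln B+\frac32 .$$

We need a rounding of constant variance. Write a real $x$ as $i+f$, with $i$ an integer and $|f|\le1/2$. Let $\langle x\rangle$ equal $i\pm1$ with probabilities $(1/2\pm f)^2/2$, and $i$ otherwise. Then $\langle x\rangle$ has mean $x$ and variance exactly $1/4$, and it is within $3/2$ of $x$. Every rounding below uses fresh randomness.

**Lemma 7.** *Let $n=LB^r$ with $r\geq 1$. There are pairwise independent zero-one variables $X_1,\ldots,X_n$ of mean $p$ such that $Z_j=N_j-pj$ always satisfies $Z_n\le4$ and $Z_j\le4+rK+L$ for all $j\le n$.*

**Proof:** The *cells* of level $l$ are the $B^l$ equal subintervals of $[0,n]$, for $0\le l\le r$. We define integers $N_j$ at their endpoints, level by level, and choose the $X_i$ at the end. Each cell is either *live* or *dead*.

*The top level.* Let $\xi_0$ have mean zero and take the two values $-pn/2$ and $(sn-1/4)/(pn/2)$. Its variance is $sn-1/4$. Set $N_0=0$ and $N_n=\langle pn+\xi_0\rangle$. Then $Z_n$ has mean zero and variance $sn$, and $Z_n\le4$. The cell $[0,n]$ is dead if $\xi_0<0$, which has probability $O(1/n)$.

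*One refinement.* Consider a cell $[a,a+B\ell]$ whose children have length $\ell\geq L$. Let $\rho$ be the unconditional probability that it is live. We assume $\rho\ge1-\eta$, and verify this below.

We choose a random vector $\xi\in\mathbb R^{B-1}$, with fresh randomness for each cell. In a dead cell $\xi=0$. In a live cell take $\nu$ from Lemma 6 with $\beta=1/(4s\ell)$, and put

$$\theta=\frac{s}{\rho(1-\eta)^2\ell}.$$

Draw a profile $d$ according to the subprobability measure $\theta\nu$, and set $Y=(1-\eta)\ell d$. With the remaining probability draw nothing, and set $Y=0$. Let $m$ be the mean of $Y$ in this experiment. Independently, let $\zeta\in\{-\eta,1/\eta\}$ have mean zero, and hence variance one. Put

$$\xi=Y-m+\zeta m .$$

Given that the cell is live, $\xi$ has mean zero and

$$E(\xi\xi^T)=E(YY^T)=\frac1\rho\left(s\ell G-\frac14I\right).\tag{5}$$

In live and dead cells alike, set

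$$N_{a+j\ell}=\Big\langle N_a+\frac jB\,(N_{a+B\ell}-N_a)-\xi(j)\Big\rangle\qquad(0<j<B).\tag{6}$$

The children are dead if the cell was dead or a profile was drawn. Otherwise they are live.

A profile is drawn with probability at most $\theta M=O(1/\ell)$. Along a chain of nested cells the lengths form a geometric sequence, so these probabilities, with that of the top level, sum to $O(1/L)$. For large $L$ it follows by induction on the level that $\rho\ge1-\eta$ and $\theta M\le1$. Also $\beta\le\beta_0$. So the construction is well defined.

*The counts are feasible.* The *density* of a cell is the increase of $N$ across it, divided by its length. At the top it is $p+O(1/n)$ if the cell is live, and $p/2+O(1/n)$ if it is dead.

Passing to the $j$th child changes the density by $O(1/\ell)$, and by a further $-(1-\eta)(d(j)-d(j-1))$ if a profile $d$ was drawn. Along a chain at most one profile is drawn, and none if the top cell is dead. So every density is within $O(1/L)$ of the interval $[\eta p,\,1-\eta q]$. For large $L$ all densities lie in $[0,1]$.

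*The covariances are correct.* By (6), at each level $Z$ is the linear interpolation of its previous values plus a correction. Given the past, the corrections have mean zero and are independent in different cells. By (5), the correction in one cell, rounding included, has unconditional covariance

$$\rho\cdot\frac1\rho\left(s\ell G-\frac14I\right)+\frac14I=s\ell G .$$

Brownian motion with variance $s$ per unit time has a decomposition with the same means and covariances. By induction, $E(Z_i)=0$ and $E(Z_iZ_j)=s\min\{i,j\}$ at all endpoints of cells. Thus the increases $S$ of $N$ across the cells of length $L$ are uncorrelated, with mean $pL$ and variance $sL$.

In each of these cells, independently given the counts, set $X_i=1$ on a uniformly random subset of size $S$. Then $E(X_i)=p$, and $E(X_iX_j)=p^2$ for $i,j$ in different cells. For $i\ne j$ in the same cell,

$$E(X_iX_j)=\frac{E(S(S-1))}{L(L-1)}=\frac{sL+p^2L^2-pL}{L(L-1)}=p^2 .$$

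So the $X_i$ are pairwise independent.

*The surplus.* In a live cell $Y\ge0$ and $\zeta\ge-\eta$. By Lemma 6,

$$-\xi(j)\le(1+\eta)m(j)=\frac{(1+\eta)s}{\rho(1-\eta)}\int d(j)\,d\nu\le K-\frac32 .$$

Hence each refinement raises the maximum of $Z$ by at most $K$. Inside a cell of length $L$ it can rise by at most $L$ more. $\square$

To prove Theorem 2, concatenate independent sequences from Lemma 7, using $r=i^2$ for the $i$th one. The result is pairwise independent. If $j$ falls in the $i$th sequence, then $\ln j\ge(i-1)^2\ln B$. Each earlier sequence contributes at most 4 to $N_j-pj$, so

$$N_j-pj\le4i+i^2K+L\le\frac{K}{\ln B}\,\ln j+O\big(1+\sqrt{\ln j}\,\big),$$

where the constant may now depend on $L$ as well. For small $\eta$ and large $B$ we have $K/\ln B\le c(p)+\varepsilon/2$, and the theorem follows.

## 8 Proof of Theorem 3

We round one binary digit at a time. This reduction is due to J. Beck and J. Spencer [BS], and B. Doerr [D] used it for randomized rounding.

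Let $\gamma=\frac14+\varepsilon$. Theorem 2 with $p=1/2$ gives an infinite sequence of pairwise independent signs of mean zero, whose first $t$ terms always sum to at most $\gamma\log_2(1+t)+C_0$, with $C_0\ge0$. Take an independent copy of this sequence for each $b=1,2,\ldots$.

When $p_i$ arrives, round it to a neighbouring multiple of $2^{-i}$, without bias and with fresh randomness. Then perform the stages $b=i,i-1,\ldots,1$. In stage $b$, if the current value is an odd multiple of $2^{-b}$, add to it $2^{-b}$ times the next unused sign of copy $b$. The value stays in $[0,1]$ and ends as an integer, which we output as $X_i$.

Fix $j$. On the first $j$ items we get the same output if we first do all the initial roundings, then stage $j$ for all items in order, then stage $j-1$, and so on. (Stage $b$ does nothing to an item $i<b$.)

In this order of execution, the assignment of the signs of copy $b$ to the items is determined by the initial roundings and the copies of larger index. Different items receive different terms of the copy. So each stage preserves, in conditional expectation, every value and every product of the values of two different items. The initial rounding does so too. Therefore $E(X_i)=p_i$ and $E(X_iX_{i'})=p_ip_{i'}$ for $i\ne i'$.

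Let $P$ be the largest sum of the $j$ values that occurs before or after any stage. The initial rounding adds at most 1 to the sum $\mu_j$. An item that takes part in stage $b$ has value at least $2^{-b}$, so this stage uses at most $2^bP$ signs. Hence

$$P\le\mu_j+1+\sum_{b\ge1}2^{-b}\big(\gamma\log_2(1+2^bP)+C_0\big)\le\mu_j+\gamma\log_2(1+P)+C_1 ,$$

where $C_1$ depends only on $\varepsilon$. This first gives $P\le2\mu_j+C_2$. Substituting that bound into the logarithm, we obtain

$$N_j\le P\le\mu_j+\gamma\log_2(1+\mu_j)+C.\qquad\square$$
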